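# How long a melody can an echo state network hold? A sharp $N/\log N$ law at small gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** An echo state network with output feedback can be trained to play a periodic sequence, and noise inserted during training can make that sequence stable. We determine how many units this takes. We treat tanh networks with biases and one linear output, sequences over a finite set of notes, and the limit of long training with weak feedback noise. For almost every choice of weights, once the recurrent weights are scaled down far enough, $N$ units fit every sequence of period at most $N$ exactly. A typical sequence of independent notes is stable up to period $H_2N/(2\log N)$ and unstable beyond it, asymptotically in $N$, where $H_2$ is the collision entropy of a note. For random ring networks with any fixed gain below one, we prove stability up to periods of order $N/(\log N\log\log N)^2$.

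**key words:** echo state networks, output feedback, stability, storage capacity

**Zusammenfassung.** Untersucht wird, welche periodischen Folgen ein Echo-State-Netz nach langem Training mit schwachem Rauschen stabil erzeugt. Für fast alle Gewichte und hinreichend kleine Verstärkung liegt die Schwelle für zufällige Folgen asymptotisch bei der Periode $H_2N/(2\log N)$.

**Stichwörter:** Echo-State-Netze, Rückkopplung, Stabilität, Speicherkapazität

## 1 Introduction

A recurrent network may fit a periodic teacher signal without error and still lose the signal as soon as it runs on its own output. Jaeger met this problem when he introduced echo state networks [9, Section 4.1]. He cured it by adding a little noise to the feedback during training, a method he called *wobbling*. The cure had a limit. With 400 units, a random sequence of period 96 could be stabilized. One of period 104 could not, although it was fitted just as well. Jaeger suggested that stabilization uses up degrees of freedom left over from fitting, and asked for a closer investigation.

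This article counts those degrees of freedom, for sequences over a finite set of notes and in the limit of long training with weak noise. Let $P$ be the period and $K$ the length of the longest passage that occurs at two places in a period. For generic weights and sufficiently small recurrent gain, fitting takes $P$ units, and stabilizing a typical random sequence takes about $KP$ units. Since $K$ grows like $\log P$, the stable capacity has order $N/\log N$, and we find its constant. Above the capacity, the trained orbit is proved to be unstable.

The sharp result needs a gain below a threshold that depends on the weights. At a gain independent of $N$ we prove only the positive half, for ring networks and with a further loss of about one logarithmic factor.

The material is arranged as follows.

Section 2 fixes terminology and identifies the readout that wobbling computes.

Section 3 explains the mechanism on a toy example, states the main theorem and derives the capacity.

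Section 4 treats fixed gain.

Section 5 compares the results with earlier work and lists open questions. All proofs are in the Appendix.

## 2 Melodies, wobbling and stability

We consider $N$ internal units and one linear output unit,

$$x(n+1)=\tanh\big(gWx(n)+b\,y(n)+\theta\big),\qquad y(n)=w\cdot x(n). \tag{1}$$

The matrix $W$, the feedback vector $b$ and the bias vector $\theta$ are called the *weights*. The number $g>0$ is the *gain*. Only the *readout* $w$ is trained. We always assume $g\|W\|<1$ in operator norm, so the network has echo states [9, Prop. 3]. A bounded feedback history $z=(z_1,z_2,\dots)$, with the most recent value first, then determines the state $E(z)$, and

$$E(z)=\tanh\big(bz_1+\theta+gWE(z_2,z_3,\dots)\big),\qquad |\partial_kE|\le |b|\,(g\|W\|)^{k-1}. \tag{2}$$

Here $\partial_k=\partial/\partial z_k$. A finite set $\mathcal A\subset\mathbb R$ of at least two *notes* is fixed throughout.

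**Definition 1** *A* melody *is a sequence $a:\mathbb Z\to\mathcal A$ of minimal period $P\ge2$. Its* histories *are the $P$ distinct sequences $\mathbf a_n=(a(n-1),a(n-2),\dots)$, $n\in\mathbb Z/P$. We write $c_l$ for the number of distinct passages of $l$ consecutive notes, with $c_0=1$. The* repeat length *is $K=\max\{l: c_l<P\}$.*

**Definition 2** (a) *A readout is* exact *if $w\cdot E(\mathbf a_n)=a(n)$ for all $n$. The states $E(\mathbf a_n)$ then form a periodic orbit of (1).*

(b) *Let $M(w)$ be the Jacobian of $P$ steps of (1) along this orbit. An exact readout is* stable *if the spectral radius of $M(w)$ is less than 1, and* unstable *if it is greater than 1.*

(c) *The* slopes *and the* noise gain *of a readout are*

$$h(n,k)=w\cdot\partial_kE(\mathbf a_n),\qquad Q(w)=\sum_{n\in\mathbb Z/P}\ \sum_{k\ge1}h(n,k)^2 .$$

In wobbling, one writes $a(n)+\sigma\xi(n)$ into the output unit for $T$ steps, where the $\xi(n)$ are i.i.d. and bounded, with mean 0 and variance 1. The readout $w_{\sigma,T}$ is the ordinary least-squares regression of $a(n)$ on $x(n)$. Weak noise is known to act as a penalty on derivatives [4, 17]. We need the following form of this fact.

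**Proposition 1** *Assume that the vectors $E(\mathbf a_n)$ are linearly independent, and that together with the vectors $\partial_kE(\mathbf a_n)$ they span $\mathbb R^N$. Then $Q$ has a unique minimizer $w^*$ among exact readouts. For each small $\sigma>0$, $w_{\sigma,T}$ converges almost surely as $T\to\infty$ to a deterministic vector $w_\sigma$, and $w_\sigma\to w^*$ as $\sigma\to0$.*

We call $w^*$ the *wobble readout*. If it is stable, long training with weak noise produces an attracting $P$-periodic orbit near the desired one, by the implicit function theorem. If it is unstable, every nearby $P$-periodic orbit of such a trained network is unstable too, by continuity.

Stability can be read off from the slopes. Let $M_0$ be the Jacobian of $P$ steps along the orbit with the feedback held fixed. For complex $|\zeta|\le1$, define a $P\times P$ matrix by

$$(H(\zeta)u)(n)=\sum_{k\ge1}\zeta^kh(n,k)\,u(n-k),\qquad u\in\mathbb C^{\mathbb Z/P}.$$

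**Proposition 2** *For every exact readout and $|\zeta|\le1$,*

$$\det(I-\zeta^PM(w))=\det(I-\zeta^PM_0)\,\det(I-H(\zeta)). \tag{3}$$

*In particular, the readout is stable if $\sum_k|h(n,k)|<1$ for every $n$.*

The proofs are in Appendices A and B.

## 3 How many units a melody needs

### 3.1 Informal account and a toy example

Take the melody $0,0,1,0,0,1,\dots$, which has $P=3$ and $K=1$. After a 0, the next note depends on the note before it. That note reaches the state only at order $g$. An exact readout therefore has size at least of order $1/g$.

Such a readout also magnifies errors in the most recent note by $1/g$, unless the corresponding slopes cancel. To leading order this cancellation is two linear conditions, one for each note. Three or four units suffice to fit the melody, but they cannot meet these two conditions as well.

In general, a repeated passage of length $K$ forces a readout of size $g^{-K}$. The slopes at all lags up to $K$ must then be cancelled. A single repeat is enough to make the readout large, and the cancellation is then needed in each of the $c_K$ contexts of the melody. This makes $Kc_K$ conditions in addition to the $P$ conditions of the fit.

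Two things have to be proved. First, these conditions must be independent, although all of them are generated by the same $N$ units. Second, large slopes must actually cause instability. This is not automatic, because their effects can cancel around the cycle.

### 3.2 Formal statement

**Theorem 1** *Fix $N$. For Lebesgue-almost every $(W,b,\theta)\in\mathbb R^{N^2+2N}$ and every melody, there are $g_0,c,C>0$ such that the following holds for $0<g<g_0$.*

(a) *If $N<P$, no readout is exact. If $N\ge P$, the assumptions of Proposition 1 hold.*

(b) *If $P\le N<P+Kc_K$, every exact readout has $Q(w)\ge c\,g^{-2}$, and the wobble readout is unstable.*

(c) *If $N\ge(K+2)P$, then $Q(w^*)\le Cg^2$, and the wobble readout is stable.*

(d) *If $K\ge1$, the exact readout of least Euclidean norm is unstable, however large $N\ge P$ is.*

The proof is in Appendix C. Part (d) shows that the noise is responsible for the stability in part (c): noise-free training by pseudoinverse fails in the same network.

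### 3.3 The capacity

For given $N$ there are finitely many melodies with $P\le N$, so one $g_0$ serves for all of them. Call a network *generic with small gain* if its weights are as in Theorem 1 and its gain is below this $g_0$. Weights drawn from any density, such as i.i.d. Gaussian or uniform weights, almost surely give such a network once $g$ is small enough.

**Theorem 2** *For each $N$, fix an $N$-unit network that is generic with small gain.*

(a) *Draw $P$ notes independently from a non-degenerate law $\pi$ on $\mathcal A$ and repeat them periodically. Put $H_2=-\log\sum_{\alpha\in\mathcal A}\pi(\alpha)^2$. Let $\varepsilon>0$, and let $N,P\to\infty$ with $P\le N$. With probability tending to 1, the wobble readout is*

$$\text{stable if }\ P\le(1-\varepsilon)\frac{H_2N}{2\log N},\qquad \text{unstable if }\ P\ge(1+\varepsilon)\frac{H_2N}{2\log N}.$$

(b) *The wobble readout is stable for every melody with $P\le\sqrt N$. For each $P$ with $\sqrt N+1\le P\le N$, it is unstable for some melody of period $P$.*

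The proof is in Appendix D. For $q$ equally likely notes, the capacity is $N/(2\log_qN)$.

### 3.4 Comments

- At capacity, the fraction $P/N$ of the degrees of freedom that is spent on fitting tends to zero. Almost all units are there for stability.
- Theorem 1 does not decide stability for $P+Kc_K\le N<(K+2)P$. For random melodies the relative width of this window tends to zero.
- The limits are ordered. The weights are chosen first, then the gain, then the noise level, and the training length last. We give no lower bound for $g_0$, and we assume exact arithmetic.
- With $N=400$, part (c) applies up to $P=100$ if $K=2$, and part (b) typically applies from just above $P=100$ if $K=3$. These are the most likely repeat lengths for 100 notes drawn from a set of 16. The agreement with Jaeger's experiment may be a coincidence. His network was sparse and had spectral radius about 0.9, and the note set of his random sequences is not reported.

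## 4 Networks with fixed gain

A nearly linear capacity does not require a small gain. We show this for the ring topology, studied with deterministic weights in [15]. In a *random ring*, $W_{i,i+1}=u_i$ with indices modulo $N$, all other entries of $W$ vanish, and the $u_i,b_i,\theta_i$ are independent and uniform on $[-1,1]$.

**Theorem 3** *Fix $0<g<1$. There is a constant $C$, depending only on $g$ and $\mathcal A$, with the following property. Given a melody, put $L=K+2+\log N$ and assume*

$$N\ge C\,P\,(L\log L)^2 .$$

*Then, with probability at least $1-1/N$, a random ring of $N$ units satisfies the assumptions of Proposition 1, and its wobble readout is stable with $Q(w^*)\le N^{-6}$.*

The proof is in Appendix E. Random melodies have $K=O(\log P)$ with high probability, so they are stabilized up to periods of order $N/(\log N\log\log N)^2$. The theorem also confirms, for these networks, the expectation in [9] that any period can be learnt stably by a large enough network.

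## 5 Discussion

Earlier work on the stability of networks with trained feedback follows three lines.

1. *Existence.* Hart, Hook and Dawes [7] show that large, specially structured reservoirs admit readouts that reproduce structurally stable dynamics. Their theorem does not concern the readout selected by training. For linear reservoirs, Saqib and Padoan [16] show that an exact fit leaves the transverse eigenvalues free.
2. *Mean-field theory and experiment.* Rivkind and Barak [14] analyze trained networks through their open-loop response, and Proposition 2 is a periodic form of that standard device. Qian and Fiete [13] derive a mean-field bound relating the amplitude and period of learnable outputs. Antonik et al. [1] study the length of random patterns that a photonic reservoir can generate.
3. *Noise as a regularizer.* Bishop [4] relates training noise to a derivative penalty. Wikner et al. [17] develop this penalty for reservoirs and show its stabilizing effect numerically.

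We know of no earlier rigorous threshold for the stable capacity of a nonlinear network trained in this way.

The formula in Theorem 2 resembles the capacity $N/(2\log N)$ of the Hopfield memory [12]. There the logarithm comes from the tail of the crosstalk between patterns, whereas here it is the length of the longest repeat. The mechanism is closer in spirit to the law of robustness of Bubeck and Sellke [5], where smooth interpolation costs an extra factor equal to the input dimension. In our setting $K$ plays the role of that dimension.

The proofs borrow several ideas. Ordering constraints by powers of a small parameter is familiar from flat limits of kernel interpolation [3, 6]. The estimate of the longest repeat is of a classical kind [2]. Appendix E uses the small-ball method [10]. The new ingredients are the unit-by-unit construction in C.2 and its use in C.4 to prove instability.

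Some questions remain open.

1. Is $N/\log N$ the true order of the capacity at fixed gain? We have no converse there.
2. Does Theorem 3 hold for dense or sparse i.i.d. reservoirs?
3. What is the capacity when noise is inserted into the internal units, or when there are several outputs?

## A Proof of Proposition 1

Exact readouts exist by linear independence. The spanning assumption says that $\sum_n(w\cdot E(\mathbf a_n))^2+Q(w)$ is positive definite. This gives existence and uniqueness of $w^*$.

Differentiating (2) twice and using $g\|W\|<1$ gives

$$E(\mathbf a_n+\sigma\xi)=E(\mathbf a_n)+\sigma\sum_k\xi_k\,\partial_kE(\mathbf a_n)+O(\sigma^2),$$

uniformly over the bounded noise sequences $\xi$. Apply the ergodic theorem along each residue class modulo $P$. The coefficients of the training error, multiplied by $P$, converge almost surely to those of

$$\ell_\sigma(w)=\sum_n\big(w\cdot E(\mathbf a_n)-a(n)+O(\sigma^2|w|)\big)^2+\sigma^2Q(w)+O(\sigma^3|w|^2).$$

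For small $\sigma$ the quadratic part is positive definite, so $w_{\sigma,T}$ converges to the minimizer $w_\sigma$ of $\ell_\sigma$. Moreover,

$$\sigma^{-2}\ell_\sigma(w_\sigma)\le\sigma^{-2}\ell_\sigma(w^*)=Q(w^*)+O(\sigma).$$

Hence $w_\sigma$ stays bounded, and each of its limit points is exact with noise gain at most $Q(w^*)$. So $w_\sigma\to w^*$. ∎

## B Proof of Proposition 2

Write the linearization along the orbit as $\delta x(n+1)=A_n\delta x(n)+B_n\delta y(n)$. Then $\|A_n\|\le g\|W\|$ and

$$\partial_kE(\mathbf a_n)=A_{n-1}\cdots A_{n-k+1}B_{n-k}. \tag{4}$$

On $P$-periodic sequences define $(\mathbf Ax)(n+1)=A_nx(n)$, $(\mathbf By)(n+1)=B_ny(n)$ and $(\mathbf Cx)(n)=w\cdot x(n)$. The block-cyclic structure gives

$$\det(I-\zeta\mathbf A)=\det(I-\zeta^PM_0),\qquad \det(I-\zeta\mathbf A-\zeta\mathbf{BC})=\det(I-\zeta^PM(w)).$$

By (4), $H(\zeta)=\zeta\mathbf C(I-\zeta\mathbf A)^{-1}\mathbf B$. Sylvester's determinant identity now gives (3).

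If all row sums $\sum_k|h(n,k)|$ are below 1, neither factor on the right of (3) vanishes for $|\zeta|\le1$. So $M(w)$ has spectral radius below 1. ∎

## C Proof of Theorem 1

There are countably many melodies, so it suffices to treat one. All limits and $O$-terms refer to $g\to0$ with fixed weights.

### C.1 Probes, levels and symbols

The *jet* of a function $f$ of histories is the array of its values $f(\mathbf a_n)$ and slopes $\partial_kf(\mathbf a_n)$. A *probe* $\lambda$ is an array of the same shape with finitely many nonzero entries. We write $\lambda(f)$ for its Euclidean inner product with the jet of $f$, taken componentwise if $f$ is vector-valued.

Let $\mathcal J_l$ be the space of jets of smooth functions of $z_1,\dots,z_l$, and put $\mathcal J_0=\{0\}$. Values and gradients at distinct points can be prescribed freely, even by polynomials. So $\mathcal J_l$ consists of the arrays whose slopes vanish for $k>l$ and which depend on $n$ only through the first $l$ entries of $\mathbf a_n$.

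The orthogonal complement of $\mathcal J_{l-1}$ in $\mathcal J_l$ splits into a space $V_l$ of pure value arrays and a space $S_l$ of pure slope arrays. Elements of $V_l\oplus S_l$ are said to have *level* $l$. Every probe is a finite sum $\sum_l\lambda_l$ of such elements, and

$$\dim(V_1\oplus\dots\oplus V_l)=c_l,\qquad\dim(S_1\oplus\dots\oplus S_l)=lc_l .$$

In particular, $V=V_1\oplus\dots\oplus V_{K+1}$ is the space of all value arrays.

Regard $a=(a(n))_n$ as an element of $V$, and let $a_*$ be its component in $V_{K+1}$. Then $a_*\ne0$. For $K=0$ this is clear. For $K\ge1$, two distinct histories $\mathbf a_n,\mathbf a_{n'}$ share their first $K$ entries. Maximality of $K$ forces $a(n)\ne a(n')$, so $a\notin\mathcal J_K$.

Put $D(t)=\operatorname{diag}\tanh'(bt+\theta)$ and

$$T_l(z)=D(z_1)W\,D(z_2)W\cdots D(z_{l-1})W\,\tanh(bz_l+\theta).$$

Expand (2) in powers of $g$. The constant term is $T_1$. For $l\ge2$, the coefficient of $g^{l-1}$ is $T_l$ plus a function of $z_1,\dots,z_{l-1}$. This follows by induction, because at that order only the term linear in $gWE(z_2,\dots)$ can reach $z_l$.

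The remainder after this term has a jet of $\ell^1$ norm $O(g^l)$. For the values and the lags $k\le l$ this is Taylor's theorem, and for $k>l$ it is the bound in (2). A probe $\lambda$ of level $l$ annihilates $\mathcal J_{l-1}$, so

$$\hat\lambda_g:=g^{1-l}\lambda(E)\ \longrightarrow\ \hat\lambda:=\lambda(T_l)\in\mathbb R^N. \tag{5}$$

Extend $\lambda\mapsto\hat\lambda$ linearly to all probes, and call $\hat\lambda$ the *symbol* of $\lambda$. It is a real-analytic function of the weights.

### C.2 Independence of symbols

Let $\lambda$ have level $l\ge2$, and let $p$ be a smooth function of one variable. Deleting the first entry of $\mathbf a_n$ gives $\mathbf a_{n-1}$. By the product rule,

$$f\longmapsto\lambda\big(p(z_1)f(z_2,z_3,\dots)\big)$$

is therefore a probe. It annihilates $\mathcal J_{l-2}$. Let $\lambda|p$ be its component of level $l-1$, which acts in the same way on functions of $l-1$ variables. If $\lambda\in V_l$, then $\lambda|p\in V_{l-1}$. For a general probe put $\lambda|p=\sum_{l\ge2}\lambda_l|p$.

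A *sink* is an additional unit that reads the units of a given network and has no outgoing internal connections. Attaching it leaves the old entries of all symbols unchanged. If it has feedback weight $\beta$, bias $\vartheta$ and incoming weights $u$, the new entry of $\hat\lambda$ is

$$\lambda_1\big(\tanh(\beta z_1+\vartheta)\big)+u\cdot\widehat{\lambda|p},\qquad p(t)=\tanh'(\beta t+\vartheta). \tag{6}$$

**Lemma 1** *Suppose the symbol map of a network is injective on a space $\mathcal G$ of probes. Let $\lambda\ne0$ satisfy $\lambda|p\in\mathcal G$ for all $p$. Then (6) is nonzero for some sink.*

*Proof.* Suppose $\lambda_l\ne0$ for some $l\ge2$. We claim that $\lambda_l|p\ne0$ for some $p$ of the form in (6). Otherwise $\lambda_l$ annihilates $\tanh'(\beta z_1+\vartheta)f(z_2,\dots,z_l)$ for all $\beta,\vartheta,f$. Differentiate repeatedly in $\beta$ at 0. No derivative of $\tanh$ vanishes identically, so $\lambda_l$ annihilates every $z_1^if(z_2,\dots,z_l)$. It then annihilates all polynomials in $l$ variables, hence all of $\mathcal J_l$. This contradicts $0\ne\lambda_l\in\mathcal J_l$.

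For such a $p$, the probe $\lambda|p$ is a nonzero element of $\mathcal G$. Its symbol is nonzero, and a suitable $u$ makes (6) nonzero.

If $\lambda=\lambda_1$, take $u=0$ and apply the same differentiation to the first term of (6). ∎

Call a space $\mathcal G=\mathcal G_1\oplus\dots\oplus\mathcal G_d$, with $\mathcal G_l\subset V_l\oplus S_l$, *closed* if $\lambda|p\in\mathcal G$ for all $\lambda\in\mathcal G$ and all $p$.

**Lemma 2** *For a closed space $\mathcal G$ with levels at most $d$, there is a network with exactly $\dim\mathcal G$ units and $T_{d+1}=0$ whose symbol map is a bijection from $\mathcal G$ onto $\mathbb R^{\dim\mathcal G}$. Consequently, the symbol map is such a bijection for almost every network of this size.*

*Proof.* Start from the empty network. Suppose a network has been built for $\mathcal G_1\oplus\dots\oplus\mathcal G_{l-1}$. On $\mathcal G_1\oplus\dots\oplus\mathcal G_l$ its symbol map has a kernel of dimension $\dim\mathcal G_l$. By Lemma 1, each nonzero element of this kernel is detected by a sink that reads only that network. Attach $\dim\mathcal G_l$ such sinks, each lowering the dimension of the kernel by one.

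After $d$ stages, every directed path has at most $d-1$ edges, so $T_{d+1}=0$. The determinant of the symbol map is analytic in the weights and is nonzero for this network. It is therefore nonzero almost everywhere. ∎

### C.3 The limit of the wobble readout

Write $w=g^{-K}\omega$. By (5), exactness means

$$\hat\lambda_g\cdot\omega=g^{K+1-l}\langle\lambda,a\rangle\qquad(\lambda\in V_l,\ 1\le l\le K+1). \tag{7}$$

The right side tends to $\langle\lambda,a_*\rangle$.

Assume $N\ge P$. The numbers $N_l=P+lc_l$ increase strictly from $N_0=P$. Define $j\ge1$, $s$ and $\mathcal C$ by

$$N_{j-1}\le N<N_j,\qquad s=K+1-j,\qquad\mathcal C=V\oplus S_1\oplus\dots\oplus S_{j-1}.$$

Call the weights *regular* if the symbol map is injective on $\mathcal C$ and maps $\mathcal C\oplus S_j$ onto $\mathbb R^N$. For any subspace $U'\subset S_j$ of dimension $N-N_{j-1}$, the space $\mathcal C\oplus U'$ is closed and has dimension $N$. By Lemma 2, almost all weights are regular. By (5), regular weights satisfy the assumptions of Proposition 1 for small $g$.

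Define $G_l(g):\mathbb R^N\to S_l$ by $\langle\lambda,G_l(g)\omega\rangle=\hat\lambda_g\cdot\omega$ for $\lambda\in S_l$, and let $G_l$ be its limit. The slope array of any readout satisfies

$$g^sh=\sum_{l<j}g^{\,l-j}G_l(g)\omega+G_j(g)\omega+O(g|\omega|). \tag{8}$$

The last term is the component orthogonal to $S_1\oplus\dots\oplus S_j$. Its bound holds in $\ell^1$, by the remainder estimate in C.1. The terms of (8) are mutually orthogonal.

Consider the limit problem

$$\text{minimize }|G_j\omega|\quad\text{subject to}\quad\hat\lambda\cdot\omega=\langle\lambda,a_*\rangle\ \text{ for all }\lambda\in\mathcal C. \tag{9}$$

For regular weights it has a unique solution $\omega^\circ$. Put $h^\circ=G_j\omega^\circ\in S_j$.

**Lemma 3** *For regular weights, the slopes of the wobble readout satisfy $g^sh\to h^\circ$ in $\ell^1$.*

*Proof.* By injectivity on $\mathcal C$, there are solutions of (7) that satisfy $G_l(g)\omega=0$ for $l<j$ and converge to $\omega^\circ$. Comparing with them, the wobble readout has $\limsup|g^sh|\le|h^\circ|$.

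By (8), its rescaling $\omega^*=g^Kw^*$ satisfies $G_l(g)\omega^*=O(g)$ for $l<j$ and $G_j(g)\omega^*=O(1)$. Together with (7) and surjectivity, this shows that $\omega^*$ is bounded. Each limit point is feasible in (9) with objective at most $|h^\circ|$. Hence $\omega^*\to\omega^\circ$.

The level-$j$ term of (8) now converges to $h^\circ$. By orthogonality and the bound on $\limsup|g^sh|$, the terms with $l<j$ tend to zero. ∎

### C.4 No leading slope vanishes

**Lemma 4** *If $j\le K$, then for almost all weights $h^\circ(n,j)\ne0$ for every $n$.*

*Proof.* The Lagrange system of (9) is nonsingular exactly for regular weights. By Cramer's rule, $h^\circ(n,j)$ is a quotient of analytic functions of the weights. It suffices, for each $n$, to construct one regular network with $h^\circ(n,j)\ne0$.

Let $\mu\in S_j$ represent the functional $h\mapsto h(n,j)$ on $S_j$. Then $\mu\ne0$. Indeed, $S_j$ contains the array that equals 1 at $(n',j)$ whenever $\mathbf a_{n'}$ and $\mathbf a_n$ share their first $j$ entries, and equals 0 elsewhere.

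*The base network.* Since $N-N_{j-1}<\dim S_j$, we can choose $U'\subset S_j$ of dimension $N-N_{j-1}$ and orthogonal to $\mu$. Put

$$r=\dim V_{K+1},\qquad \mathcal C'=V_1\oplus\dots\oplus V_K\oplus S_1\oplus\dots\oplus S_{j-1}.$$

The space $\mathcal C'\oplus U'$ is closed, has dimension $N-r$, and has levels at most $K$. Take the network that Lemma 2 provides for it. Since $T_{K+1}=0$, all symbols of $V_{K+1}$ vanish on this base network.

Let $Z\subset\mathbb R^{N-r}$ be the orthogonal complement of the symbols of $\mathcal C'$, and put $U=G_jZ$. If $\omega\in Z$ and $G_j\omega\perp U'$, then $\omega=0$. Hence $\mu\notin U$, and the component $\nu$ of $\mu$ orthogonal to $U$ is nonzero.

Since $\hat\nu\perp Z$, there is $\kappa\in\mathcal C'$ with $\hat\kappa=\hat\nu$. Put $\tilde\nu=\nu-\kappa$. Then every probe in the $(r+1)$-dimensional space

$$\mathcal L=V_{K+1}\oplus\mathbb R\tilde\nu$$

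has symbol zero on the base network.

*The sinks.* Every $\lambda\in\mathcal L$ has $\lambda|p\in\mathcal C'$ for all $p$. By Lemma 1, the entries (6) of the possible sinks, viewed as functionals of $\lambda$, span the dual of $\mathcal L$. So for each hyperplane of $\mathcal L$, some choice of $r$ sinks maps it bijectively onto the $r$ sink coordinates. By analyticity, almost every choice does. Choose $r$ sinks that do this for both of the hyperplanes

$$V_{K+1}\qquad\text{and}\qquad\mathcal L'=(V_{K+1}\cap a_*^\perp)\oplus\mathbb R\tilde\nu .$$

The resulting $N$-unit network is regular, because its symbol map on $(\mathcal C'\oplus U')\oplus V_{K+1}$ is block triangular with invertible diagonal blocks.

*The slope.* Solutions of the homogeneous constraints in (9) vanish on the sinks, and so they form the space $Z$. Optimality therefore gives $h^\circ\perp U$. The constraints also give $\hat\kappa\cdot\omega^\circ=0$. Thus

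$$h^\circ(n,j)=\langle\mu,h^\circ\rangle=\langle\nu,h^\circ\rangle=\hat\nu\cdot\omega^\circ=\hat{\tilde\nu}\cdot\omega^\circ .$$

Suppose this were zero. Then $\omega^\circ$ would be orthogonal to all symbols of $\mathcal L'$, and would vanish on the sinks. But $\hat a_*$ is supported on the sinks, and $\hat a_*\cdot\omega^\circ=|a_*|^2>0$. ∎

### C.5 Conclusion

"(a)": The case $N\ge P$ was settled in C.3. Let $N<P$. The space $V\cap a_*^\perp$ has dimension $P-1$. Filling its levels in increasing order gives a closed subspace of dimension $N$, whose symbols span $\mathbb R^N$ for almost all weights. If exact readouts existed along a sequence $g\to0$, then (7) on this subspace would force $\omega\to0$. This contradicts (7) for $\lambda=a_*$.

"(b)": Here $j\le K$, so $s\ge1$. By Lemmas 3 and 4, $g^{2s}Q(w^*)\to|h^\circ|^2>0$. This bounds the noise gain of every exact readout from below.

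Let $H^\circ(\zeta)$ be formed from $h^\circ$ as $H(\zeta)$ is formed from $h$. It is a matrix polynomial of degree $j$, and the coefficient of $\zeta^{jP}$ in its determinant is $\pm\prod_nh^\circ(n,j)\ne0$. Fix $\zeta$ on the unit circle with $\det H^\circ(\zeta)\ne0$. Since $M_0\to0$, equation (3) and Lemma 3 give

$$g^{sP}\det(I-\zeta^PM(w^*))\longrightarrow\det(-H^\circ(\zeta))\ne0 .$$

The determinant on the left has modulus at most $(1+\rho)^N$, where $\rho$ is the spectral radius of $M(w^*)$. Hence $\rho\to\infty$.

"(c)": Here $N\ge N_{K+1}$, so $s\le-1$. Lemma 3 gives $h=O(g)$ in $\ell^1$. Apply Proposition 2.

"(d)": For almost all weights the symbol map is injective on $V$. The least-norm solution of (7) then converges to the least-norm solution $\omega^\dagger$ of the limiting equations. The expansion in C.1 gives $g^Kh\to G_1\omega^\dagger$ in $\ell^1$.

The entries $(G_1\omega^\dagger)(n,1)$ are quotients of analytic functions of the weights. By Lemma 4 with $N=P$ and $j=1$, they are all nonzero for some network of $P$ units. Adding units whose weights are all zero does not change them. So they are nonzero for almost all weights of any size $N\ge P$. The determinant argument of (b) now applies with $j=1$ and $s=K$. ∎

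## D Proof of Theorem 2

"(a)": Consider passages of length $l=O(\log P)$ on the cycle. Two disjoint passages agree with probability $e^{-H_2l}$.

Two passages shifted by $d<l$ agree only if a word of length $l+d$ is constant on each residue class modulo $d$. Each class has at least two members, and $\sum_\alpha\pi(\alpha)^i\le e^{-H_2i/2}$ for $i\ge2$. This event therefore has probability at most $e^{-H_2l/2}$. The expected number of agreeing pairs is at most

$$P^2e^{-H_2l}+Pl\,e^{-H_2l/2}. \tag{10}$$

Fix $0<\eta<1$ and put $l_\pm=\lfloor(2\pm\eta)\log P/H_2\rfloor$. For $l_+$, the bound (10) tends to zero. So with high probability the minimal period is $P$ and $K<l_+$. For $l_-$, the bound is $o(P)$, so $c_{l_-}/P\to1$ in probability.

Next take $B=\lfloor P/l_-\rfloor$ disjoint passages of length $l_-$, and let $X$ count the agreeing pairs among them. Then $\mathbb EX=\binom B2e^{-H_2l_-}\to\infty$, and

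$$\operatorname{Var}X\le\mathbb EX+B^3e^{-3H_2l_-/2}=o\big((\mathbb EX)^2\big).$$

So with high probability $K\ge l_-$, and then $c_K\ge c_{l_-}$.

Since $\eta$ is arbitrary, both $P+Kc_K$ and $(K+2)P$ equal $(1+o(1))\,2P\log P/H_2$ in probability. In the first case of the theorem use $\log P\le\log N$ and Theorem 1(c). In the second use $\log P\sim\log N$ and Theorem 1(b).

"(b)": If $c_{l+1}=c_l$, each passage of length $l$ determines its whole continuation, and so $c_l=P$. Hence $c_l$ increases strictly until it reaches $P$. This gives $K\le P-2$ and $(K+2)P\le P^2$, so Theorem 1(c) applies when $P\le\sqrt N$.

The melody with $P-1$ equal notes and one different note has $K=P-2$ and $c_K=P-1$. Thus $P+Kc_K=(P-1)^2+1$, and Theorem 1(b) applies when $\sqrt N+1\le P\le N$. ∎

## E Proof of Theorem 3

We use two known facts.

**(F1)** Let $\Omega\subset\mathbb C$ be a domain containing $[0,1]$ and a point $t_0$. There is $C=C(\Omega,t_0)$ with the following property. If $\psi$ is holomorphic on $\Omega$, $|\psi|\le1$, and $|\psi(t_0)|\ge e^{-d}$ with $d\ge1$, then for $0<s\le1/2$ we have $|\psi|\ge s^{Cd}$ on $[0,1]$ outside a set of measure $s$. This is Cartan's minimum modulus estimate [11, Lecture 11], applied along a chain of discs.

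**(F2)** For any probability law on $\mathbb R^R$, a sample of at least $CR$ independent points meets every set $\{x:|\lambda\cdot x|>\eta\}$ of probability at least $1/2$, except with probability $e^{-R}$. This is the $\varepsilon$-net theorem [8], since these sets form a class of VC dimension $O(R)$.

Put

$$m=\lceil C_1L\log L\rceil,\qquad R=P(m+1),\qquad\varepsilon=N^{-4},$$

where $C_1$ is chosen in Step 4. Constants $C$ depend only on $g$ and $\mathcal A$, and not on $C_1$. The constant in the theorem is chosen last. In particular, we may assume that $N$ is large and $Pm\le N$. Jets and probes are as in C.1, but restricted to lags $k\le m$, so they lie in $\mathbb R^R$.

For $v=(u_k,b_k,\theta_k)_{k\le m}$ in the cube $[-1,1]^{3m}$, put

$$\Phi_v(z)=\tanh\Big(b_1z_1+\theta_1+gu_1\tanh\big(b_2z_2+\theta_2+\cdots+gu_{m-1}\tanh(b_mz_m+\theta_m)\cdots\big)\Big).$$

This is the echo function of one ring unit, truncated at depth $m$.

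*Step 1: analyticity.* For $|\operatorname{Im}t|\le\pi/4$ we have $|\tanh t|\le1$ and $|\operatorname{Im}\tanh t|\le\tan|\operatorname{Im}t|$. Choose $0<\gamma\le\pi/4$ with $g\tan\gamma<\gamma$. Then choose $\delta>0$ small, independently of $m$.

Let $v$ and $z$ be complex and coordinatewise within $\delta$ of the cube and of $\mathcal A^m$. By induction from the innermost unit, every argument of $\tanh$ has imaginary part at most $C\delta+g(1+\delta)\tan\gamma\le\gamma$. So $\Phi$ is holomorphic and bounded by 1 there. By Cauchy's estimate, for every probe with $|\lambda|_1=1$ the function $F(v)=\lambda(\Phi_v)$ is bounded by $1/\delta$.

*Step 2: $F$ is not small everywhere.* Let $\tau$ be a value array with $|\tau|_\infty\le1$, and suppose $\langle\lambda,\tau\rangle\ge\varepsilon$.

For each note $\alpha$ choose a function $p_\alpha$ that equals 1 at $\alpha$, equals 0 at the other notes, and has derivative 0 at all notes. Since $c_{K+1}=P$, the array $\tau$ is the jet of

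$$\sum_n\tau(n)\prod_{k=1}^{K+1}p_{a(n-k)}(z_k).$$

By the differentiation argument of Lemma 1, each $p_\alpha$ can be taken to be a finite combination of functions $\tanh'(\beta t+\vartheta)$ with $|\beta|,|\vartheta|\le1$. The same holds with $\tanh$ in place of $\tanh'$. So $\tau$ is a combination, with total coefficient size at most $PC^{K+1}$, of jets of the functions

$$\prod_{k\le K}\tanh'(b_kz_k+\theta_k)\cdot\tanh(b_{K+1}z_{K+1}+\theta_{K+1})=g^{-K}\,\partial_{u_1}\cdots\partial_{u_K}\Phi_v\big|_{u=0}.$$

Cauchy's estimate gives a point with real $b,\theta$ in the cube and complex $|u_k|\le\delta/4$ at which $|F|\ge e^{-CL}$. Apply (F1) to $\delta F$ on the line $t\mapsto\operatorname{Re}u+t\operatorname{Im}u$, with $|t|<2$ and $t_0=i$. This yields a real point $v_0$ of the cube with $|F(v_0)|\ge e^{-CL}$, for a larger $C$.

*Step 3: $F$ is not small on half of the cube.* A uniform point of the cube can be written $v_0+t(v'-v_0)$, with $v'$ on the boundary. Here $t$ is independent of $v'$ and has density $3m\,t^{3m-1}\le3m$ on $[0,1]$.

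Apply (F1) on each such segment, with $\Omega$ the $\delta/2$-neighborhood of $[0,1]$, $t_0=0$ and $s=1/(6m)$. We obtain $\Pr(|F(v)|>\eta)\ge1/2$, where $\eta=m^{-CL}$.

*Step 4: an exact readout with small slopes.* The ring contains $\lfloor N/m\rfloor\ge CR$ disjoint blocks of $m$ units, with independent parameters $v^i$. Apply (F2) to the jets of the $\Phi_{v^i}$. With probability at least $1-e^{-R}\ge1-1/N$, every probe as in Step 2 has $\max_i|\lambda(\Phi_{v^i})|>\eta$. On this event, for all probes $\lambda$ and all value arrays with $|\tau|_\infty\le1$,

$$\langle\lambda,\tau\rangle\le\eta^{-1}\max_i|\lambda(\Phi_{v^i})|+\varepsilon|\lambda|_1 .$$

By convex separation, $\tau$ lies within $\varepsilon$, in the sup norm, of the jet of some $\sum_iw_i\Phi_{v^i}$ with $\sum_i|w_i|\le1/\eta$.

Use these coefficients as a readout on the first units of the blocks. Truncation changes the values of a unit, and its slopes at lags $k\le m$, by at most $Cg^m$. Its slopes at lags $k>m$ are at most $g^{k-1}$. Choose $C_1$ so large that $Cg^m/\eta\le\varepsilon$, which is possible because $\log(1/\eta)=CL\log m$. The readout then fits $\tau$ within $2\varepsilon$ and has $Q^{1/2}\le C\varepsilon\sqrt{Pm}$.

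Apply the same construction to the residual, repeat, and sum the geometric series. Every value array $\tau$ is thus fitted exactly, with $Q^{1/2}\le C\varepsilon\sqrt{Pm}\,|\tau|_\infty$. In particular the vectors $E(\mathbf a_n)$ are independent, and some exact readout has $Q\le CN^{-7}$.

The vectors $\partial_kE(\mathbf a_0)$, $k\le N$, span $\mathbb R^N$ almost surely. Their determinant is analytic in the weights, and by (4) it is nonzero when all $u_i$ and exactly one $b_i$ are nonzero. So Proposition 1 applies, and $Q(w^*)\le CN^{-7}\le N^{-6}$.

*Step 5: stability.* We have no bound on $|w^*|$, so the sum over all lags needs a separate argument. Fix $n$ and $1\le k\le P$, and put $y_e=h(n,k+eP)$ for $e\ge0$. By (4), $y_e=w^*\cdot M_0^e\,\partial_kE(\mathbf a_n)$, with $M_0$ based at time $n$.

The characteristic polynomial $\chi$ of $M_0$ has all its roots in $|t|\le g$. Put $g'=(1+g)/2$. The remainder of $z^e$ modulo $\chi$ is

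$$\frac1{2\pi i}\oint_{|t|=g'}t^e\,\frac{\chi(t)-\chi(z)}{(t-z)\,\chi(t)}\,dt .$$

It is bounded by $C^Ng'^{\,e}$ on $|z|=1$, and so are its coefficients. The Cayley–Hamilton theorem gives

$$|y_e|\le\min\big(1,\ NC^Ng'^{\,e}\big)\,Q(w^*)^{1/2}.$$

Summing over $e$ and $k$ yields

$$\sum_{k\ge1}|h(n,k)|\le CNP\,Q(w^*)^{1/2}\le CN^{-3/2}<1 .$$

Proposition 2 completes the proof. ∎
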